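# A Short Proof of Bootstrap Consistency for Global Average Treatment Effects with Aggregate Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. (2026) test the global average treatment effect (GATE) in two-sided markets with a multiplier bootstrap. For $n$ days, $m$ intervals per day and bandwidth $h$, they bound its Kolmogorov error by $O(\sqrt n h^2+\sqrt n/m+n^{-1/8})$, using a Gaussian approximation whose dimension grows with $m$. We give a self-contained, one-dimensional proof. Summation by parts shows that the GATE is linear in the model coefficients up to a mean-square remainder. The Berry–Esseen inequality applies to the linear term, and its bootstrap version is exactly Gaussian. When the outcome errors have three moments, the exponent $1/8$ improves to any number below $1/4$. The printed statement requires correction: it omits a moment condition and a variance condition, and its algorithm differs from the bootstrap analysed in its proof. We treat both bootstraps and show by counterexamples that the corrections are needed.

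## 1 Introduction

When a ridesharing platform randomizes individual passengers, the two groups compete for the same drivers. Their difference then need not equal the global average treatment effect (GATE), which is the gain from giving the new policy to everyone. Yu et al. (2026) estimate the GATE from group-level data through a varying coefficient decision process, and calibrate their test by a multiplier bootstrap. Their main result, Theorem 5.1, states that the Kolmogorov distance between the sampling and bootstrap distributions is at most
$$
\widetilde C\,\big(\sqrt n\,h^2+\sqrt n\,m^{-1}+n^{-1/8}\big) \tag{1}
$$
with probability approaching one. This paper gives a short proof of this bound.

**Challenges.** There are two obstacles. First, the estimator is a polynomial in the estimated coefficients. Its degree and its number of variables both grow with $m$, which may exceed $n$. Second, the theorem is false if read word for word. It places no moment or variance condition on the outcome errors. Its proof also treats the covariate means as known, uses one multiplier per day and does not smooth the fitted coefficients again, whereas Algorithm 1 of that paper differs on all three points.

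**Contributions.** Our results are as follows.

(i) **Linearization.** An exact identity bounds the linearization error of $\mathrm{GATE}/m$ by the *time average* of the squared coefficient errors. Apart from smoothing bias, this average has order $1/n$, however large $m$ is.

(ii) **Bootstrap consistency.** We deduce (1) for the bootstrap analysed in the original proof, over the whole stated range of $m$ and $h$. We add two conditions: a nondegenerate variance, and an error moment of order above $16/7$. The only outside tools are the Berry–Esseen inequality and a moment inequality, both for sums of independent real variables. The argument also covers estimated covariate means, improves the exponent $1/8$, and permits any polynomial growth of $m$ beyond the stated range.

(iii) **The printed algorithm.** When the covariate means have bounded variation in time, we show that Algorithm 1 satisfies (1) exactly when two explicit variances agree to that order.

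(iv) **Counterexamples.** We show that none of these additional conditions can be dropped.

### 1.1 Related Work

**Varying coefficient decision processes.** The closest work is Luo et al. (2024), on switchback experiments. Yu et al. (2026) stack the coefficient errors into a vector of length proportional to $m$ and compare it with Gaussian and bootstrap analogues, in the manner of Chernozhukov et al. (2013). They take the required estimates from Lemma 4 and the proof of Theorem 2 of Luo et al. (2024). Li et al. (2024) use a similar comparison for quantile effects. Our proof needs no multivariate Gaussian approximation and no anti-concentration bound for a nonlinear statistic, and it uses no result from these papers.

**Linearization and the wild bootstrap.** The ingredients are classical. Quantitative delta methods are developed by Pinelis and Molzon (2016) and Rinaldo et al. (2019). In policy evaluation, Hao et al. (2021) prove asymptotic normality and bootstrap consistency for a linear plug-in estimator, and Wen et al. (2025) expand the mean squared error of an unsmoothed one. Our backward recursion is the adjoint equation of optimal control (Bryson and Ho, 1975), and the resulting identity is related to the simulation lemma of Kearns and Singh (2002). Using one multiplier per day is the cluster form (Cameron et al., 2008) of the wild bootstrap (Wu, 1986). The difficulty caused by resampling around a smoothed fit is familiar from Härdle and Marron (1991). Our contribution is to carry out the linearization for this model with constants free of $m$.

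## 2 Problem Formulation

**Data.** The experiment lasts $n$ independent days of $m$ intervals each. For day $d$, interval $t$ and group $a$ (0 for control, 1 for treatment), one observes an average outcome $Y_{d,a}(t)$, covariates $X_{d,a}(t)$ and $\widetilde X_{d,a}(t)$, and a supply–demand state $S_{d,a}(t)$. The treated fraction is $f_d(t)$. All these variables have fixed dimension. Dependence within a day, across times or groups, is allowed.

**Objective.** Let $T=\widehat{\mathrm{GATE}}$ and $T^b=\widehat{\mathrm{GATE}}{}^{\,b}-T$ be the estimator and the centred bootstrap statistic of Section 4. We wish to bound
$$
\rho_n=\sup_z\big|\mathbb P(T-\mathrm{GATE}\le z)-\mathbb P(T^b\le z\mid \mathrm{Data})\big|. \tag{2}
$$
The original statement subtracts $T$ from $T^b$ once more. We centre only once, as its proof does.

## 3 Models for the outcome and state variables

Put $Z=(1,X^\top,S^\top)^\top$ and $\widetilde Z=(1,f,\widetilde X^\top,S^\top)^\top$. The model of Yu et al. (2026) consists of the regressions
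$$
Y_{d,a}(t)=\theta_a(t)^\top Z_{d,a}(t)+\epsilon_{d,a}(t),\qquad t\le m, \tag{3}
$$
$$
S_{d,a}(t+1)=\Theta_a(t)\widetilde Z_{d,a}(t)+E_{d,a}(t+1),\qquad t<m. \tag{4}
$$
Here $\theta=(\alpha_0,\alpha_1^\top,\alpha_2^\top)^\top$ and $\Theta=[\gamma_0,\gamma_1,\Phi_0,\Phi_1]$. Each error is orthogonal to the regressors of its own equation.

Let $x(t)$, $\tilde x(t)$ and $s_a(1)$ be the population means of the covariates and the initial state. Taking expectations in (3)–(4) under the policy $f\equiv a$ gives
$$
s_a(t+1)=\Theta_a(t)\tilde z_a(t),\qquad
\mathrm{GATE}=\sum_{t=1}^m\big\{\theta_1(t)^\top z_1(t)-\theta_0(t)^\top z_0(t)\big\}, \tag{5}
$$
where $z_a=(1,x^\top,s_a^\top)^\top$ and $\tilde z_a=(1,a,\tilde x^\top,s_a^\top)^\top$.

Collect $\theta_a(t),\Theta_a(t),x(t),\tilde x(t)$ and, at $t=1$, the initial means $s_a(1)$ into a vector $\beta(t)$. Entries that are undefined at time $t$ are set to zero. Then (5) reads $\mathrm{GATE}=mF(\beta)$ for a polynomial $F$. We call an array of the same shape as $\beta$ a *path*, and write
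$$
\|v\|_p=\Big(\frac1m\sum_t|v(t)|^p\Big)^{1/p},\qquad \|v\|_\infty=\max_t|v(t)|.
$$
The symbol $\lesssim$ hides constants that do not depend on $n$, $m$ or $h$.

Define $\lambda_a$ backwards in time by
$$
\lambda_a(m)=\alpha_{2,a}(m),\qquad \lambda_a(t)=\alpha_{2,a}(t)+\Phi_{1,a}(t)^\top\lambda_a(t+1). \tag{6}
$$
For a perturbation $\Delta\beta$, let $L=L_1-L_0$, where, with the group index suppressed on the right,
$$
\begin{aligned}
mL_a(\Delta\beta)={}&\sum_{t\le m}\big(\Delta\theta^\top z+\alpha_1^\top\Delta x\big)(t)+\lambda(1)^\top\Delta s(1)\\
&+\sum_{t<m}\lambda(t+1)^\top\big(\Delta\Theta\,\tilde z+\Phi_0\Delta\tilde x\big)(t).
\end{aligned} \tag{7}
$$
Let $g$ be the path for which $L(v)=m^{-1}\sum_t g(t)^\top v(t)$.

**Proposition 3.1.** *Under Assumptions B.2–B.4, $\|g\|_\infty\lesssim1$. Moreover, every path $\beta'$ with $\max_a\|\Theta_a'-\Theta_a\|_\infty\le(1-c_1)/2$ satisfies*
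$$
|F(\beta')-F(\beta)-L(\beta'-\beta)|\lesssim\|\beta'-\beta\|_2^2. \tag{8}
$$

Here $c_1<1$ is the stability constant of the state equation. Only the state coefficients have to be uniformly close to the truth, which is why few moments of $\epsilon$ are needed. The proof is in Appendix C.1.

## 4 Estimation and Inference

**Estimation.** Every block of $\beta$ is the coefficient of a regression with scalar response,
$$
R_{d,k}(t)=\beta_k(t)^\top H_{d,k}(t)+e_{d,k}(t),\qquad \mathbb E\{H_{d,k}(t)e_{d,k}(t)\}=0. \tag{9}
$$
The index $k$ runs over a fixed finite set: the outcome equations, the coordinates of the state equations, and the coordinates of the means. A sample mean is a regression on $H=1$, and a known mean is the special case $e=0$. We suppress $k$ and $t$, and set
$$
\Sigma=\mathbb E H_dH_d^\top,\qquad \widehat\Sigma=\frac1n\sum_dH_dH_d^\top .
$$

Let $\widehat\beta$ be the pointwise least squares estimator. Let $W$ leave the means unchanged and act on the other blocks by
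$$
(Wv)(t)=\sum_j\omega_j(t)v(j),\qquad
\omega_j(t)=\frac{1}{M(t)}K\Big(\frac{j-t}{mh}\Big),\qquad
M(t)=\sum_{j=1}^mK\Big(\frac{j-t}{mh}\Big).
$$
For the state equations the first sum stops at $m-1$, as in the original estimator. Then $\widetilde\beta=W\widehat\beta$ and $T=mF(\widetilde\beta)$.

**Inference.** Draw i.i.d. multiplier vectors $\xi_d=(\xi_{d,k})_k\sim N(0,\Gamma)$, independently of the data, with $\Gamma$ fixed. A *common multiplier* means $\Gamma=\mathbf 1\mathbf 1^\top$. With residuals $\widehat e_d=R_d-\widetilde\beta^\top H_d$, put
$$
U=\widehat\Sigma^{-1}\frac1n\sum_d\xi_dH_d\widehat e_d .
$$
The bootstrap statistic is $T^b=mF(\widetilde\beta^b)-T$, where $\widetilde\beta^b$ is given by one of two rules:
$$
\widetilde\beta^b=\widetilde\beta+WU\qquad\text{(direct rule)}, \tag{10}
$$
$$
\widetilde\beta^b=W(\widetilde\beta+U)\qquad\text{(refit rule)}. \tag{11}
$$
The refit rule results from regressing the pseudo-responses $\widetilde\beta^\top H_d+\xi_d\widehat e_d$ on the original regressors and smoothing.

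The proof in Yu et al. (2026, Appendix E.3) concerns the direct rule with a common multiplier and known means. Their Algorithm 1 uses the refit rule with four independent multipliers per day, one for each model and group. It holds the sample means fixed, so their multipliers are zero.

The contribution of day $d$ through regression $k$ is the real number
$$
\psi_{d,k}=\frac1m\sum_tg_k(t)^\top(W\phi_{d,k})(t),\qquad \phi_{d,k}=\Sigma_k^{-1}H_{d,k}e_{d,k}. \tag{12}
$$
With $\psi_d=(\psi_{d,k})_k$, define
$$
\sigma^2=\frac1n\sum_d\mathbb E(\mathbf 1^\top\psi_d)^2,\qquad
\sigma_\Gamma^2=\frac1n\sum_d\mathbb E\,\psi_d^\top\Gamma\psi_d .
$$

The assumptions are listed in Appendix B. Assumptions B.1–B.4 are the original ones. Assumption B.5 gives $\epsilon$ a moment of order $r>2$, and B.6 asks that the covariate means have bounded variation. We write $d_K$ for the Kolmogorov distance.

**Theorem 4.1.** *Suppose that Assumptions B.1–B.5 hold and $\liminf_n\sigma>0$. Let $h=o(n^{-1/4})$, $mh\to\infty$ and $m\asymp n^{c_2}$ for some $c_2>1/2$. Fix $0<\kappa<\min(1/4,\,1-2/r)$ and put*
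$$
\varepsilon_n=\sqrt n\,h^2+\sqrt n\,m^{-1}+n^{-\kappa}.
$$
*The means may be known or estimated. For some constant $\widetilde C$, the following hold with probability approaching one.*

*(i) Under the direct rule with a common multiplier, $\rho_n\le\widetilde C\varepsilon_n$.*

*(ii) Under the refit rule, if Assumption B.6 holds and $\liminf_n\sigma_\Gamma>0$, then*
$$
\big|\rho_n-d_K\{N(0,\sigma^2),N(0,\sigma_\Gamma^2)\}\big|\le\widetilde C\varepsilon_n .
$$

For $r>16/7$ we may take $\kappa=1/8$, and part (i) is then the bound (1). The original restriction $c_2<3/2$ is not needed. Part (ii) shows that Algorithm 1 attains the rate $\varepsilon_n$ if and only if $\sigma_\Gamma^2-\sigma^2=O(\varepsilon_n)$. It also gives a repair: applying one multiplier per day to all residuals, including those of the sample means, makes $\sigma_\Gamma=\sigma$.

The condition on $\sigma$ says that $T/m$ fluctuates on the scale $n^{-1/2}$, which the factors $\sqrt n$ in (1) presuppose. The proof is in Appendix C.2.

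## 5 Examples

The following examples satisfy all the printed hypotheses of Theorem 5.1 of Yu et al. (2026). They are verified in Appendix D and are not used in the proof of Theorem 4.1.

Take $m=n$, $h=n^{-1/3}$ and $K(u)=(1-|u|)_+$. Let the two demands, the shared supply and $\widetilde X_d(t)$ be standard normal, and let $f_d(t)$ be uniform on $[1/4,3/4]$. Let $X_{d,a}(t)=\zeta_d$ with $\zeta_d$ standard normal. All these variables are mutually independent and independent of the outcome errors. Coefficients are zero unless stated otherwise.

**Example 5.1 (Mismatched variances).** Let $\epsilon_{d,a}(t)=\eta_{d,a}$, where $\eta_{d,0},\eta_{d,1}$ are jointly normal with mean zero and variance one, and use Algorithm 1. If their correlation is $1/2$, then $(\sigma^2,\sigma_\Gamma^2)=(1,2)$. If they are independent and $\alpha_{1,1}\equiv1$, then $(\sigma^2,\sigma_\Gamma^2)=(3,2)$. In both cases $\rho_n$ converges in probability to a positive constant.

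**Example 5.2 (Vanishing variance).** Let all $\epsilon_{d,a}(t)$ be independent standard normal. Let $\alpha_{0,1}(t)=\chi(t/m)$, where $\chi$ is smooth, $\chi(u)=u$ on $[0,1/4]$ and $\chi=0$ on $[1/2,1]$. Then $\sigma\to0$, and $\rho_n\to1$ in probability under either rule and for every $\Gamma$.

**Example 5.3 (Too few moments).** Let $\epsilon_{d,0}=0$ and $\epsilon_{d,1}(t)=\eta_d$, where $\eta_d$ is symmetric and $\mathbb P(|\eta_d|>u)=u^{-r_0}$ for $u\ge1$, with $2<r_0<16/7$. With standard normal multipliers, $n^{1/8}\rho_n\to\infty$ in probability under either rule. Hence the threshold $16/7$ cannot be lowered.

**Example 5.4 (Oscillating means).** Put $c(t)=\cos\{t/(mh)\}$ and change the covariate to $X_{d,a}(t)=c(t)+\zeta_d$. Let $\epsilon_{d,0}=0$ and $\epsilon_{d,1}(t)=c(t)\eta_d$, with $\eta_d$ standard normal. Under the refit rule with a common multiplier, every hypothesis of Theorem 4.1(ii) holds except B.6, and $\rho_n$ does not tend to zero in probability.

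---

# Appendix

## A Notation and Definitions

We write $|\cdot|$ for the maximum norm of a vector and the induced norm of a matrix. Throughout, $n$ is sufficiently large.

We use two classical facts about independent centred real variables $V_1,\dots,V_n$ (Petrov, 1995, Chapters 2 and 5). The Berry–Esseen inequality states that, for $2<\nu\le3$ and $s^2=\sum_d\mathbb EV_d^2>0$,
$$
d_K\Big\{\sum_dV_d,\;N(0,s^2)\Big\}\le Cs^{-\nu}\sum_d\mathbb E|V_d|^\nu . \tag{13}
$$
The inequalities of von Bahr–Esseen ($1\le p\le2$) and Marcinkiewicz–Zygmund ($p\ge2$) give
$$
\Big\|\frac1n\sum_dV_d\Big\|_{L^p}\le C_p\,n^{-\min(1/2,\,1-1/p)}\max_d\|V_d\|_{L^p}. \tag{14}
$$
Also, since the $N(\mu,s^2)$ density is at most $1/s$, any real random variables $V,V'$ and any $u>0$ satisfy
$$
d_K\{V,N(\mu,s^2)\}\le d_K\{V',N(\mu,s^2)\}+u/s+\mathbb P(|V-V'|>u). \tag{15}
$$

## B Assumptions for Theorem 4.1

The first four conditions are Assumptions D.1–D.4 of Yu et al. (2026). We read them in the usual way: constants do not depend on $n$, and the derivatives in B.3 are bounded.

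**Assumption B.1.** $K$ is a symmetric probability density supported on $[-1,1]$ and Lipschitz there.

**Assumption B.2.** The regressors $Z$ and $\widetilde Z$ are i.i.d. across days and sub-Gaussian uniformly in $t$. The eigenvalues of their second-moment matrices are bounded away from zero.

**Assumption B.3.** The entries of $\theta_a(t)$ and $\Theta_a(t)$ are bounded functions of $t/m\in[0,1]$ with two bounded derivatives.

**Assumption B.4.** $|\Phi_{1,a}(t)|\le c_1<1$, and $\alpha_{2,a}$ and $\Phi_{0,a}$ are bounded.

**Assumption B.5.** $\mathbb E|\epsilon_{d,a}(t)|^r\lesssim1$ for some $r>2$.

**Assumption B.6.** The paths $x$ and $\tilde x$ have total variation $O(1)$, where the total variation of $v$ is $\sum_t|v(t+1)-v(t)|$.

Assumption B.6 is used only for the refit rule. It holds if the means are constant, or Lipschitz functions of $t/m$. Assumption B.2 requires $f_d(t)$ to vary across days. Everything below applies equally to the model without the term in $f$.

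## C Proofs of Propositions and Theorems

### C.1 Proof of Proposition 3.1

Suppose that $y(1)=v(1)$ and $y(t+1)=P(t)y(t)+v(t+1)$, with $|P(t)|\le c<1$. Then $|y(t)|\le\sum_{0\le l<t}c^{\,l}|v(t-l)|$, so
$$
\|y\|_p\lesssim\|v\|_p,\qquad p=1,2,\infty. \tag{16}
$$
The same holds for the backward recursion with transposed matrices, since the dimension is fixed. As $\beta$ is bounded, so are $s_a$ and $\lambda_a$, and hence $g$.

Fix a group, and let $\Delta$ denote the value at $\beta'$ minus the value at $\beta$. By (5),
$$
\Delta s(t+1)=\big(\Phi_1'\Delta s+\Phi_0'\Delta\tilde x+\Delta\Theta\,\tilde z\big)(t).
$$
Since $|\Phi_1'|\le(1+c_1)/2$ and $\Phi_0'$ is bounded, (16) gives $\|\Delta z\|_2+\|\Delta\tilde z\|_2\lesssim\|\Delta\beta\|_2$.

The product rule gives the exact identities
$$
\Delta(\theta^\top z)=\Delta\theta^\top z+\alpha_1^\top\Delta x+\alpha_2^\top\Delta s+\Delta\theta^\top\Delta z,
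$$
$$
\Delta s(t+1)-\Phi_1(t)\Delta s(t)=\big(\Delta\Theta\,\tilde z+\Phi_0\Delta\tilde x+\Delta\Theta\,\Delta\tilde z\big)(t).
$$
Summation by parts with (6) gives
$$
\sum_{t\le m}\alpha_2(t)^\top\Delta s(t)=\lambda(1)^\top\Delta s(1)+\sum_{t<m}\lambda(t+1)^\top\{\Delta s(t+1)-\Phi_1(t)\Delta s(t)\}.
$$
Combining these three identities with (7), we find
$$
\sum_{t\le m}\Delta(\theta^\top z)(t)-mL_a(\Delta\beta)
=\sum_{t\le m}(\Delta\theta^\top\Delta z)(t)+\sum_{t<m}\lambda(t+1)^\top(\Delta\Theta\,\Delta\tilde z)(t).
$$
By Cauchy–Schwarz, the right side is $O(m\|\Delta\beta\|_2^2)$. Subtracting the two groups proves (8). ∎

### C.2 Proof of Theorem 4.1

Steps 1–3 prove part (i). Step 4 is needed only for part (ii).

**Step 1: Smoothing bias.** Let $\delta=W\beta-\beta$. At least half of each kernel window lies in $[1,m]$, so a Riemann sum gives $M(t)\gtrsim mh$. Thus $\omega_j(t)\lesssim(mh)^{-1}\mathbf 1\{|j-t|\le mh\}$, and $W$ is bounded in each norm $\|\cdot\|_p$.

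Call $t$ *interior* if $mh+1\le t\le m-1-mh$. At interior times the weights are symmetric and sum to one, so Taylor's formula gives $|\delta(t)|\lesssim h^2$. At the other $O(mh)$ times, $|\delta(t)|\lesssim h+(mh)^{-1}$; the second term accounts for the weight $\omega_m(t)$ omitted in the state equations. Hence
$$
\|\delta\|_\infty=o(1),\qquad \|\delta\|_2^2\le\|\delta\|_1\lesssim h^2+m^{-1}. \tag{17}
$$

**Step 2: Expansion of the two statistics.** For each regression and time, consider the centred averages
$$
A=\frac1n\sum_dH_de_d,\quad B=\widehat\Sigma-\Sigma,\quad
A^b=\frac1n\sum_d\xi_dH_de_d,\quad B^b=\frac1n\sum_d\xi_dH_dH_d^\top .
$$
Put
$$
Q=\|A\|_2^2+\|B\|_2^2+\|A^b\|_2^2+\|B^b\|_2^2,\qquad \Lambda=Q+\|\delta\|_2^2 .
$$
The state errors are sub-Gaussian by (4) and B.2, and so are the errors of the means. By B.5 and Hölder's inequality, all the summands above have bounded variance. Therefore $\mathbb EQ\lesssim1/n$, where the expectation is over both data and multipliers.

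For a small constant $c_0$, let $\Omega$ be the event that $B$, $B^b$ and the state blocks of $A$ and $A^b$ have norm at most $c_0$ at all times. The summands involved have bounded moments of every order. By (14) with $p=2c_2+2$, Markov's inequality and a union bound,
$$
\mathbb P(\Omega^c)\lesssim mn^{-c_2-1}\lesssim 1/n .
$$

The rest of this step is deterministic and takes place on $\Omega$. There $|\widehat\Sigma^{-1}|\lesssim1$ and $|\widehat\Sigma^{-1}-\Sigma^{-1}|\lesssim|B|$. The least squares formulas read
$$
\widetilde\beta-\beta=\delta+W\widehat\Sigma^{-1}A,\qquad
U=\widehat\Sigma^{-1}\{A^b-B^b(\widetilde\beta-\beta)\}. \tag{18}
$$
Under the direct rule, $\widetilde\beta^b-\widetilde\beta=WU$. The refit rule adds $(W-I)\widetilde\beta=\delta+(W-I)(\widetilde\beta-\beta)$.

Under either rule, the state blocks of $\widetilde\beta-\beta$ and $\widetilde\beta^b-\beta$ are therefore uniformly $O(c_0)+o(1)$. For small $c_0$, Proposition 3.1 applies to both paths. By (18), both differences have squared $\|\cdot\|_2$ norm $O(\Lambda)$, so both remainders in (8) are $O(\Lambda)$.

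In the linear terms, replace $\widehat\Sigma^{-1}$ by $\Sigma^{-1}$ and drop $B^b(\widetilde\beta-\beta)$. By Cauchy–Schwarz, this changes each path by $O(\Lambda)$ in $\|\cdot\|_1$. Since $|L(v)|\lesssim\|v\|_1$, we obtain
$$
\frac{T-\mathrm{GATE}}m=\frac1n\sum_d\mathbf 1^\top\psi_d+L(\delta)+O(\Lambda), \tag{19}
$$
$$
\frac{T^b}m=\frac1n\sum_d\xi_d^\top\psi_d+b_n+D+O(\Lambda). \tag{20}
$$
Under the direct rule $b_n=D=0$. Under the refit rule,
$$
b_n=L(W\delta),\qquad D=L\{(W-I)W\Sigma^{-1}A\}.
$$

**Step 3: Normal approximation.** Fix $\nu\in(2,\min(r,3))$. Hölder's inequality bounds $\phi_{d,k}(t)$ in $L^\nu$, and Minkowski's inequality then bounds $\psi_d$ in $L^\nu$. By (13), the law of $n^{-1/2}\sum_d\mathbf 1^\top\psi_d$ is within $O(n^{1-\nu/2})$ of $N(0,\sigma^2)$.

Given the data, $D$ is fixed and $n^{-1/2}\sum_d\xi_d^\top\psi_d$ is exactly $N(0,\widehat\sigma^2)$, where $\widehat\sigma^2=n^{-1}\sum_d\psi_d^\top\Gamma\psi_d$. By (14) with $p=\nu/2$,
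$$
\widehat\sigma^2-\sigma_\Gamma^2=O_P(n^{2/\nu-1}). \tag{21}
$$
In part (i) we have $\sigma_\Gamma=\sigma$. So in both parts $\widehat\sigma$ is bounded away from zero with probability approaching one.

Let $G=\Omega\cap\{Q\le n^{-1/2-\kappa}\}$. Since $\kappa<1/4$, Markov's inequality gives
$$
\mathbb P(G^c)\lesssim n^{\kappa-1/2}=o(n^{-\kappa}).
$$
Applying it again, $\mathbb P(G^c\mid\mathrm{Data})\le n^{-\kappa}$ with probability approaching one. On $G$, (17) shows that $\sqrt n\,\{|L(\delta)|+|b_n|+\Lambda\}\lesssim\varepsilon_n$.

Multiply (19) and (20) by $\sqrt n$. Apply (15) to the first unconditionally and to the second given the data. A common rescaling does not change $\rho_n$, so with probability approaching one,
$$
\big|\rho_n-d_K\{N(0,\sigma^2),N(\sqrt nD,\widehat\sigma^2)\}\big|\lesssim\varepsilon_n+n^{1-\nu/2}. \tag{22}
$$
So far we have used neither B.6 nor the inequality $\kappa<1-2/r$.

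That inequality lets us choose $\nu$ with $\kappa<1-2/\nu$. Then $n^{1-\nu/2}\le n^{-\kappa}$, and the difference in (21) is $o_P(n^{-\kappa})$. For variances bounded away from zero,
$$
d_K\{N(\mu,s_1^2),N(0,s_2^2)\}\lesssim|\mu|+|s_1^2-s_2^2| .
$$
Part (i) now follows from (22), because $D=0$ and $\sigma_\Gamma=\sigma$. Part (ii) follows once we show that $\sqrt nD=o_P(n^{-\kappa})$.

**Step 4: The drift of the refit rule.** By B.3 and B.6, $\beta$ has total variation $O(1)$. Differencing (5) and (6) shows that the increments of $s_a$ and $\lambda_a$ obey stable recursions with bounded starting values. Their inputs are bounded by a constant times the increments of $\beta$. By (16) with $p=1$, the paths $s_a$ and $\lambda_a$ have total variation $O(1)$, and hence so does $g$.

Suppose every $t$ with $|t-j|\le mh$ is interior. Then $\sum_t\omega_j(t)=1$, so $|(W^\top g-g)(j)|$ is at most the variation of $g$ over this window. Each increment of $g$ lies in $O(mh)$ windows. At the remaining $O(mh)$ values of $j$, the same quantity is $O(1)$. Thus $\|W^\top g-g\|_1\lesssim h$.

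Now $D=m^{-1}\sum_t(W^\top g-g)(t)^\top(W\Sigma^{-1}A)(t)$, and $\mathbb E|(W\Sigma^{-1}A)(t)|\lesssim n^{-1/2}$ for every $t$. Therefore
$$
\mathbb E|\sqrt nD|\lesssim h=o(n^{-\kappa}). \tag{23}
$$
This proves part (ii). ∎

## D Additional Details for the Examples

In all the examples $\alpha_2=0$, so $\lambda_a=0$ and the state equations do not contribute to $L$. Except in Example 5.4, the outcome regressions have $\Sigma=I$ and $z_a=(1,0,\dots,0)^\top$. The outcome score of group $a$ is then $\pm m^{-1}\sum_t(W\epsilon_{d,a})(t)$.

**Example 5.1 (continued).** The two outcome scores are $\eta_{d,1}$ and $-\eta_{d,0}$. In the second case the sample mean of $X$ contributes a third score, $\zeta_d$, whose multiplier is zero. This gives the stated variances, and Theorem 4.1(ii) applies.

**Example 5.2 (continued).** The column sums of $W$ are bounded, so $\mathbb E|\psi_d|^2\lesssim1/m$. Also $\|\delta\|_2^2\lesssim h^3$. Equations (19), (20) and (23) do not require a lower bound on $\sigma$, and they give
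$$
(T-\mathrm{GATE})/m=L(\delta)+o_P(h^2),\qquad T^b/m=b_n+o_P(h^2).
$$
For a path $v$ supported on the coordinate $\alpha_{0,1}$, the symmetry of $K$ yields
$$
L\{(W-I)v\}=\frac1{2m}\sum_{t,j}K\Big(\frac{j-t}{mh}\Big)\{v(j)-v(t)\}\Big\{\frac1{M(t)}-\frac1{M(j)}\Big\}.
$$
Only indices within $2mh+2$ of an endpoint contribute, and both $\beta$ and $\delta$ vanish near the right endpoint. Near the left endpoint, uniformly in $u=t/(mh)$,
$$
M(t)=mh\{J(u)+o(1)\},\qquad \beta(t)=hu,\qquad \delta(t)=h\{\mu(u)+o(1)\},
$$
where $J(u)=\int_{-u}^1K(w)\,dw$ and $\mu(u)=J(u)^{-1}\int_{-u}^1wK(w)\,dw$. Hence $h^{-2}L\{(W-I)v\}$ converges to
$$
\frac12\int_0^2\!\!\int_0^2K(w-u)\{\bar v(w)-\bar v(u)\}\Big\{\frac1{J(u)}-\frac1{J(w)}\Big\}\,du\,dw,
$$
with $\bar v(u)=u$ for $v=\beta$ and $\bar v=\mu$ for $v=\delta$.

Both $1/J$ and $\mu$ decrease strictly on $[0,1]$ and are constant afterwards. So $L(\delta)/h^2$ has a positive limit, and $\{L(W\delta)-L(\delta)\}/h^2$ has a negative limit. Under either rule, the two statistics divided by $mh^2$ converge in probability to different constants. Thus $\rho_n\to1$ in probability.

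**Example 5.3 (continued).** The only nonzero score is $\eta_d$. Since $\epsilon_{d,1}$ is constant in time, $D=0$. Moreover $\widehat\sigma^2-\sigma^2=n^{-1}\sum_d(\eta_d^2-\mathbb E\eta_d^2)$, and $\eta_d^2$ has a Pareto law of index $r_0/2\in(1,2)$. By the stable limit theorem (Feller, 1971, Section XVII.5), $n^{1-2/r_0}(\widehat\sigma^2-\sigma^2)$ converges to a continuous stable law.

Use (22) with $\kappa=1/8$ and with $\nu<r<r_0$ so close to $r_0$ that $\nu/2-1>1-2/r_0$. Because $1-2/r_0<1/8$, its right side is $o(n^{2/r_0-1})$. The distance between the two normal laws is comparable to $|\widehat\sigma^2-\sigma^2|$. Hence $n^{1/8}\rho_n\to\infty$ in probability.

**Example 5.4 (continued).** The second-moment matrix of $(1,X)$ is bounded and has determinant one, so B.2 holds. In the intercept and $X$ coordinates of the treated outcome equation,
$$
g=(1,c)^\top,\qquad \phi_d=\eta_d\,c\,(1-c\zeta_d,\;\zeta_d)^\top .
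$$
Let $k_0=\int K(u)\cos u\,du\in(0,1)$. At interior times, $Wc=\{k_0+o(1)\}c$. The time averages of $c$ and $c^2$ tend to $0$ and $1/2$, and $W$ changes the average of a bounded path by $O(h)$. Hence, for $j=1,2$,
$$
L(W^j\phi_d)=\big\{\tfrac12(k_0^{\,j}-1)+o(1)\big\}\eta_d\zeta_d+o(1)\,\eta_d ,
$$
where the $o(1)$ terms are deterministic. It follows that $\sigma\to(1-k_0)/2>0$ and that $\sqrt nD/\sigma$ converges in law to $N(0,k_0^2)$. By (21) and (22), $\rho_n$ converges in law to an almost surely positive variable.
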